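\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}

\title{\textbf{A Short Proof of the Classification of Critical Points of Neural Networks and Neural ODEs via a Gauss Map}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilayer perceptrons and neural ODEs with scalar output are functions of their input, and the widths of their layers restrict the critical points these functions can have. Kuehn and Kuntz, extending a theorem of Kurochkin, classified the possibilities. Their central result is that an augmented network is a Morse function for almost all weights. We give a short, self-contained proof of the whole classification under the original hypotheses. Earlier proofs use parametric transversality, which requires the rank of a matrix of mixed second derivatives. We instead solve the critical point equation for the bias and $n$ weights of a single node, where $n$ is the input dimension. The solution is an explicit map between spaces of dimension $n+1$, and degenerate critical points give critical values of this map. One argument covers finite and infinite depth. As a by-product, bottlenecks of width at least $n$ do not obstruct the generic Morse property.
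\end{abstract}

\noindent{\small\textbf{Keywords: neural networks, neural ODEs, Morse functions, Gauss map, bottlenecks}}

\tableofcontents

\section{Introduction}

A feed-forward neural network transforms its input by alternating affine maps with fixed nonlinearities. A multilayer perceptron (MLP) with $L$ layers sends $h_0=x\in\R^n$ to $h_L$ through
\begin{equation}\label{eq:mlp}
h_l=\widetilde W_l\,\sigma_l(W_lh_{l-1}+\beta_l)+\tilde\beta_l,\qquad l\in\{1,\dots,L\},
\end{equation}
where each activation $\sigma_l$ acts component by component. A neural ODE \cite{Chen} replaces the hidden layers by the evolution of a differential equation in $\R^m$. Its output is $\widetilde Wh(T)+\tilde\beta$, where
\begin{equation}\label{eq:node}
\frac{\mathrm dh}{\mathrm dt}=f(t,h(t)),\qquad h(0)=Wx+\beta .
\end{equation}
If the output is scalar, both models define a real function $\Phi$ of $x$. Which functions an architecture can represent depends on whether $\Phi$ can have critical points, and on whether these can be non-degenerate.

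Kurochkin \cite{Kur20,Kur21} showed that networks with sigmoidal activations and no bottleneck are Morse functions for almost all weights, and gave examples in which a bottleneck destroys this property. Kuehn and Kuntz related Morse functions to neural ODEs in \cite{KK23}. In \cite{KK} they classified the critical points of both \eqref{eq:mlp} and \eqref{eq:node} by architecture. This classification is surveyed in \cite{CEKK}, and the absence of critical points in narrow residual networks is studied in \cite{KKW}.

The difficult part of the classification is the generic Morse property. The proofs known to us, in \cite{Kur21} and \cite{KK}, rest on a parametric transversality criterion (see \cite{Nic} and \cite[Lemma 3.20]{KK}): almost every member of a family $\Phi_\theta$ is a Morse function if $\partial_\theta\partial_x\Phi$ has rank $n$. The criterion is proved by making the critical points of the family into a manifold and applying Sard's theorem to a projection. To verify its hypothesis, \cite[Appendix B]{KK} differentiates the network gradient in four families of parameters, cancels the terms containing $\sigma_l''$ by column operations, and distinguishes two cases for the position of the widest layer. Neural ODEs are treated by a separate computation.

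In this work, we need neither the criterion nor these computations. Select $n$ incoming weights $w$ and the bias $c$ of one node, and fix all other parameters. The network then has the form
\[
\Phi(x)=G(x,s),\qquad s=wF(x)+c .
\]
If we regard $x$ and $s$ as independent variables, then $D\Phi(x)=0$ and $s=wF(x)+c$ are $n+1$ \emph{linear} equations for the $n+1$ unknowns $(w,c)$. Their solution is an explicit map $(w,c)=\Gamma(x,s)$, which is singular wherever the critical point is degenerate. So it suffices to know that the critical values of a $C^1$ map between Euclidean spaces of equal dimension form a null set. We include the one-paragraph proof of this fact.

Several ingredients have precedents. The case $G(x,s)=g(x)+s$ is the classical proof that almost every linear perturbation of $g$ is a Morse function \cite[Chapter 1, \S7]{GP}. Selecting $n$ coordinates and then using Fubini's theorem is also taken from there. For $F(x)=x$, the map $\Gamma$ assigns to a point the tangent hyperplane of the level set of $G$ through it. This is the Gauss map of a foliation, whose relation to Morse tangencies is known; see, for example, \cite{ACL}. Splitting a network at a widest layer into an injective and a surjective part comes from \cite{KK}, and so, in essence, do the short rank arguments for the remaining cases. Our contribution is the reduction to the Gauss map at a single node, in a form that applies to all architectures at once.

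In Section~\ref{sec:results}, we fix a common notation for both models and state the classification. Section~\ref{sec:mlp} proves it for MLPs, with the main argument in Section~\ref{sec:regularity}. In Section~\ref{sec:node}, we deduce the statements for neural ODEs. The two standard facts from analysis that we use are collected in Appendix~\ref{app}.

\section{Overview and Results}\label{sec:results}

Throughout, $\X\subset\R^n$ is open and $k\ge1$. We write $D\Phi$ for the derivative of a scalar function, viewed as a row vector, and $H_\Phi$ for its Hessian. Null sets refer to Lebesgue measure.

\subsection{Special Architectures}

The following notion contains both models.

\begin{definition}[Layered Network]\label{def:network}
Fix widths $d_0=n,d_1,\dots,d_N=1$, open sets $U_j\subset\R^{d_j}$, and maps $\varphi_j\in C^k(U_j,\R^{d_j})$ with everywhere invertible derivative. Let $\theta$ collect the matrices $V_j\in\R^{d_j\times d_{j-1}}$ and biases $b_j\in\R^{d_j}$, $1\le j\le N$. The layered network $\Phi=\Phi_\theta$ is given by
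\begin{equation}\label{eq:network}
z_0=x,\qquad a_j=V_jz_{j-1}+b_j,\qquad z_j=\varphi_j(a_j),\qquad \Phi(x)=z_N .
\end{equation}
\end{definition}

The recursion is defined on an open set of pairs $(x,\theta)$ and is of class $C^k$ there. We only consider parameters for which it is defined at every $x\in\X$. ``For almost all $\theta$'' means for all such parameters outside a null set of the full parameter space. We say that $\theta$ has \emph{full rank} if every $V_j$ has full rank. This holds for almost all $\theta$, because a maximal minor of $V_j$ is a non-zero polynomial in its entries.

The two models, with the hypotheses of \cite{KK}, are as follows.
\begin{itemize}
\item For an \emph{MLP} \eqref{eq:mlp}, each component of each $\sigma_l$ lies in $C^k(\R,\R)$ and has nowhere vanishing derivative. This is the meaning of strict monotonicity in \cite[Section 3]{KK}. We take $N=2L$, $U_j=\R^{d_j}$, and
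\[
(V_{2l-1},b_{2l-1},\varphi_{2l-1})=(W_l,\beta_l,\sigma_l),\qquad
(V_{2l},b_{2l},\varphi_{2l})=(\widetilde W_l,\tilde\beta_l,\mathrm{id}).
\]
\item For a \emph{neural ODE} \eqref{eq:node}, the vector field $f\in C^{0,k}(\Omega,\R^m)$ is fixed, with $\Omega\subset\R\times\R^m$ open. Thus $f$ and its derivatives in $h$ up to order $k$ are continuous. The solutions are assumed to exist on $[0,T]$ for all $x\in\X$. We take $N=2$, the widths $(n,m,1)$, and
\[
(V_1,b_1,\varphi_1)=(W,\beta,\text{time-$T$ map}),\qquad (V_2,b_2,\varphi_2)=(\widetilde W,\tilde\beta,\mathrm{id}).
\]
Section~\ref{sec:node} checks that this is a layered network.
\end{itemize}

\begin{definition}[Architectures \cite{KK}]
A network is \emph{non-augmented} if $d_0\ge\dots\ge d_N$. It is \emph{augmented} if $d_0\le\dots\le d_j\ge\dots\ge d_N$ for some $j$ with $d_j>n$. It has a \emph{bottleneck} if $d_i>d_j<d_l$ for some $i<j<l$. A neural ODE is \emph{degenerate} if $\theta$ does not have full rank.
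\end{definition}

We denote the Jacobians of layer $j$, of the part up to layer $j$, and of the part after it by
\[
A_j=D\varphi_j(a_j)V_j,\qquad Y_j=A_j\cdots A_1\in\R^{d_j\times n},\qquad Z_j=A_N\cdots A_{j+1}\in\R^{1\times d_j},
\]
with $Y_0=\Id_n$ and $Z_N=1$. These are functions of $x$ and $\theta$, and the chain rule gives
\begin{equation}\label{eq:chain}
D\Phi=Z_jY_j\quad(0\le j\le N),\qquad Z_j=Z_{j+1}A_{j+1}\quad(0\le j<N).
\end{equation}

\subsection{Classification of Critical Points}

\begin{definition}[Morse Function]
A critical point $x$ of $\Phi\in C^2(\X,\R)$ is \emph{degenerate} if $H_\Phi(x)$ is singular, and $\Phi$ is a \emph{Morse function} if it has no such point. Following \cite{KK}, a function is of class $(\mathcal C1)$ if it has no critical point, of class $(\mathcal C2)$ if it is a Morse function with a critical point, and of class $(\mathcal C3)$ if it has a degenerate critical point.
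\end{definition}

The next theorem is the main result of \cite{KK}, summarized in Table 1 of that paper. Table~\ref{tab} below lists the six theorems it comprises.

\begin{theorem}[Classification \cite{KK}]\label{th:main}
Let $\Phi:\X\to\R$ be an MLP or a neural ODE, with $k\ge1$ in part \textup{(a)} and $k\ge2$ in the other parts.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A non-augmented network is of class $(\mathcal C1)$ for every $\theta$ of full rank, and so for almost all $\theta$.
\item An augmented network is a Morse function for almost all $\theta$.
\item Let $\Phi$ be an MLP with a bottleneck. If $d_0\ge\dots\ge d_{j-1}>d_j$, then:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $\theta$ has full rank and $Z_j$ has no zero in $\X$, the network is of class $(\mathcal C1)$;
\item for every $\theta$, each zero of $Z_j$ is a degenerate critical point.
\end{enumerate}
If $d_0\le\dots\le d_{j-1}<d_j$, then:
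\begin{enumerate}[label=\textup{(\roman*)},start=3]
\item for almost all $\theta$, if $Z_j$ has no zero in $\X$, the network is a Morse function;
\item if $Z_j$ has a zero in $\X$, the network is of class $(\mathcal C2)$ or $(\mathcal C3)$, and both can happen.
\end{enumerate}
All three classes occur among MLPs with a bottleneck and parameters of full rank.
\item Every critical point of a degenerate neural ODE is degenerate.
\end{enumerate}
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l|l}
Architecture & Classes & Theorems in \cite{KK} & Proof here\\ \hline
(a) Non-augmented & $(\mathcal C1)$ for full rank & 3.16, 4.11 & Sections \ref{sec:existence}, \ref{sec:node}\\
(b) Augmented & $(\mathcal C1)$, $(\mathcal C2)$ for almost all $\theta$ & 3.22, 4.14 & Sections \ref{sec:regularity}, \ref{sec:node}\\
(c) Bottleneck & $(\mathcal C1)$, $(\mathcal C2)$, $(\mathcal C3)$ & 3.25 & Section \ref{sec:bottleneck}\\
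(d) Degenerate & $(\mathcal C1)$, $(\mathcal C3)$ & 4.17 & Section \ref{sec:node}
\end{tabular}
\caption{The parts of Theorem~\ref{th:main}.}\label{tab}
\end{table}

\section{Multilayer Perceptrons}\label{sec:mlp}

In this section, we prove parts (a)--(c) for MLPs. Sections~\ref{sec:existence} and~\ref{sec:regularity} use only Definition~\ref{def:network}, so they apply to every layered network.

\subsection{Existence of Critical Points}\label{sec:existence}

Since $D\varphi_j$ is invertible, $A_j$ has the same rank as $V_j$. For $\theta$ of full rank, this means that
\begin{equation}\label{eq:rank}
A_j\text{ is injective if }d_{j-1}\le d_j,\qquad A_j\text{ is surjective if }d_{j-1}\ge d_j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(a)}]
By \eqref{eq:rank}, the derivative $D\Phi(x)=A_N\cdots A_1$ is a composition of surjective maps. It maps onto $\R$ and is therefore not zero.
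\end{proof}

\subsection{Regularity of Critical Points}\label{sec:regularity}

From now on, $k\ge2$. The following lemma describes the effect of varying a single node.

\begin{lemma}[Single Node]\label{lem:node}
Let $O\subset\R^n$ and $U\subset O\times\R$ be open. Let $F\in C^2(O,\R^n)$ and $G\in C^2(U,\R)$ satisfy
\begin{equation}\label{eq:hyp}
\det DF(x)\ne0\quad\text{and}\quad\partial_sG(x,s)\ne0\qquad\text{for all }(x,s)\in U.
\end{equation}
Then, for almost all $(w,c)\in\R^{1\times n}\times\R$, the function $\psi(x)=G(x,wF(x)+c)$ is a Morse function on the open set where it is defined.
\end{lemma}

\begin{proof}
Define $C^1$ maps $P:U\to\R^{1\times n}$ and $\Gamma:U\to\R^{1\times n}\times\R\cong\R^{n+1}$ by
\[
P(x,s)=-\frac{\partial_xG(x,s)\,DF(x)^{-1}}{\partial_sG(x,s)},\qquad
\Gamma(x,s)=\bigl(P(x,s),\;s-P(x,s)F(x)\bigr).
\]
They do not depend on $(w,c)$. Now fix $(w,c)$ and put $u(x)=wF(x)+c$. With $P$ and the derivatives of $G$ evaluated at $(x,u(x))$, we have
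\[
D\psi=\partial_xG+\partial_sG\;w\,DF=\partial_sG\;(w-P)\,DF .
\]
Consequently,
\begin{equation}\label{eq:key}
(w,c)-\Gamma(x,u(x))=\bigl(w-P,\;-(w-P)F\bigr)=D\psi(x)\,M(x),
\end{equation}
where $M=(\partial_sG)^{-1}(DF)^{-1}\,(\Id_n\mid -F)$ is an $n\times(n+1)$ matrix of class $C^1$ in $x$.

Suppose that $x_0$ is a degenerate critical point of $\psi$, and choose $\xi\ne0$ with $H_\psi(x_0)\xi=0$. At $x_0$, both $D\psi$ and its derivative in the direction $\xi$ vanish. By the product rule, the same holds for the right-hand side of \eqref{eq:key}. Hence
\[
\Gamma(x_0,u(x_0))=(w,c),\qquad D\Gamma(x_0,u(x_0))\begin{pmatrix}\xi\\ Du(x_0)\xi\end{pmatrix}=0 .
\]
So $(w,c)$ is a critical value of $\Gamma$. These values form a null set by Lemma~\ref{lem:sard}.
\end{proof}

To apply the lemma to a network, we only have to choose the node.

\begin{theorem}[Generic Non-Degeneracy]\label{th:generic}
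For almost all $\theta$, a layered network has no degenerate critical point $x$ such that
\begin{equation}\label{eq:good}
\rank Y_j(x)=n\quad\text{and}\quad Z_{j+1}(x)\ne0\qquad\text{for some }j\in\{0,\dots,N-1\}.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that \eqref{eq:good} holds at $x$. Since $Y_j=Dz_j$ and $D\varphi_{j+1}$ is invertible, there are a set $I$ of $n$ nodes in layer $j$ and a node $i$ in layer $j+1$ such that $F=([z_j]_r)_{r\in I}$ satisfies
\begin{equation}\label{eq:choice}
\det DF(x)\ne0\qquad\text{and}\qquad\bigl[Z_{j+1}(x)\,D\varphi_{j+1}(a_{j+1})\bigr]_i\ne0 .
\end{equation}
There are finitely many triples $(j,I,i)$, so we may fix one. Let $B$ be the set of $\theta$ for which some degenerate critical point satisfies \eqref{eq:choice}. The corresponding pairs $(x,\theta)$ form a relatively closed subset of an open set. Hence their projection $B$ is a countable union of compact sets, and is measurable.

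Put $w=([V_{j+1}]_{ir})_{r\in I}$ and $c=[b_{j+1}]_i$, and fix all other parameters. This fixes $F$. The pair $(w,c)$ enters \eqref{eq:network} only through the summand $wF(x)+c$ of $[a_{j+1}]_i$. Replace this summand by a free variable $s$ and call the resulting output $G(x,s)$. Then $G$ is of class $C^2$ on an open set, it does not depend on $(w,c)$, and
\[
\Phi(x)=G(x,wF(x)+c).
\]
The second quantity in \eqref{eq:choice} is $\partial_sG(x,wF(x)+c)$. Lemma~\ref{lem:node}, applied on the open set where the inequalities \eqref{eq:hyp} hold, shows that $\{(w,c):\theta\in B\}$ is a null set. By Fubini's theorem, $B$ is a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(b)}]
We may assume that $\theta$ has full rank. Let $j$ be a layer of maximal width; then $j<N$. By \eqref{eq:rank}, $Y_j(x)$ is injective and $Z_{j+1}(x)$ is surjective for every $x$. So \eqref{eq:good} holds on all of $\X$, and Theorem~\ref{th:generic} applies.
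\end{proof}

\begin{example}\label{ex:augmented}
Take the widths $(1,2,1)$, the activation $\exp$, zero biases, $V_1=(1,-1)^\top$ and $V_2=\frac12(1,\pm1)$. The resulting augmented MLPs are $\cosh x$, of class $(\mathcal C2)$, and $\sinh x$, of class $(\mathcal C1)$.
\end{example}

\subsection{Analysis of Bottleneck Architectures}\label{sec:bottleneck}

Theorem~\ref{th:generic} makes no assumption on the widths, so it also covers bottlenecks. It has the following counterpart. We write $R_j$ for the map $z_j\mapsto z_N$ formed by the layers after layer $j$.

\begin{lemma}[Forced Degeneracy]\label{lem:degenerate}
For every $\theta$, a point $x$ with $Z_j(x)=0$ and $\rank Y_j(x)<n$ is a degenerate critical point.
\end{lemma}

\begin{proof}
We have $\Phi=R_j\circ z_j$ and $DR_j(z_j(x))=Z_j(x)=0$. The chain rule gives $D\Phi(x)=0$ and $H_\Phi(x)=Y_j(x)^\top H_{R_j}(z_j(x))\,Y_j(x)$, which has rank less than $n$.
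\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(c)}]
In case (i), $Y_j$ is surjective by \eqref{eq:rank}, so $D\Phi=Z_jY_j$ has no zero. In case (ii), we have $\rank Y_j\le d_j<n$, and Lemma~\ref{lem:degenerate} applies. In case (iii), we may assume that $\theta$ has full rank. Then $Y_j$ is injective, and $Z_j\ne0$ implies $Z_{j+1}\ne0$ by \eqref{eq:chain}, so Theorem~\ref{th:generic} applies. In case (iv), a zero of $Z_j$ is a critical point by \eqref{eq:chain}. Example~\ref{ex:bottleneck} proves the existence claims.
\end{proof}

\begin{example}\label{ex:bottleneck}
Composing two networks of Example~\ref{ex:augmented} gives MLPs with widths $(1,2,1,2,1)$ and parameters of full rank. Let $\X=\R$. The network $\sinh(\sinh x)$ is of class $(\mathcal C1)$. With the bias $b_2=-\gamma$, we also obtain $\Phi(x)=\cosh(\cosh x-\gamma)$. Writing $y=\cosh x-\gamma$, we find
\[
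Z_1=\tfrac12\sinh y\cdot(1,1),\qquad \Phi'=\sinh y\,\sinh x,\qquad \Phi''=\cosh y\,\sinh^2x+\sinh y\,\cosh x .
\]
For $\gamma=1$, we have $Z_1(0)=0$ and $\Phi''(0)=0$, so $\Phi$ is of class $(\mathcal C3)$. For $\gamma=2$, the critical points are the two zeros of $Z_1$, where $\Phi''=3$, and the origin, where $\Phi''=-\sinh1$. So $\Phi$ is of class $(\mathcal C2)$.
\end{example}

This completes the classification for MLPs. The next two corollaries go beyond Theorem~\ref{th:main} and are not used in its proof. The first decides the alternative in case (iv) for almost all parameters.

\begin{corollary}\label{cor:dichotomy}
For almost all $\theta$, the following holds. Let $x$ be a critical point and let $j$ be the largest index with $Z_j(x)=0$. Then $x$ is non-degenerate if and only if $\rank Y_j(x)=n$.
\end{corollary}

\begin{proof}
Since $Z_0(x)=D\Phi(x)=0$ and $Z_N=1$, the index $j$ exists, $j<N$, and $Z_{j+1}(x)\ne0$. Now apply Theorem~\ref{th:generic} and Lemma~\ref{lem:degenerate}.
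\end{proof}

\begin{corollary}[Wide Bottlenecks]\label{cor:wide}
Suppose that the widths of an MLP satisfy $d_j\ge n$ whenever $d_j<d_{j+1}$. Then it is a Morse function for almost all $\theta$.
\end{corollary}

\begin{proof}
Let $B_j$ be the set of $\theta$ of full rank for which some $x$ satisfies $Z_j(x)=0$, $Z_{j+1}(x)\ne0$ and $\rank Y_j(x)<n$. As before, $B_j$ is a countable union of compact sets. By Corollary~\ref{cor:dichotomy}, it suffices to show that it is null. Suppose that $B_j\ne\varnothing$. Then $j\ge1$, because $Y_0=\Id_n$. Moreover, \eqref{eq:chain} and \eqref{eq:rank} give $d_j<d_{j+1}$, so $d_j\ge n$.

Let $C\subset\R^{d_j}$ be the set of critical points of $R_j$ at which $Z_{j+1}\ne0$. Apply Theorem~\ref{th:generic} to the layered network $R_j$, with index $0$ in \eqref{eq:good}. For almost all parameters of $R_j$, the points of $C$ are non-degenerate, hence isolated, so $C$ is countable. Since $\varphi_j$ is injective, $\varphi_j^{-1}(C)$ is countable too.

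Fix such parameters of $R_j$, and all other parameters except $b_j$. Regard $Q(x)=V_jz_{j-1}(x)$ as a map from $\R^n\times\R^{d_j-n}$ to $\R^{d_j}$ that ignores its last $d_j-n$ variables. Its set $E$ of critical values is null by Lemma~\ref{lem:sard}. If $\theta\in B_j$ and $x$ is as above, then $Q(x)\in E$ and $Q(x)+b_j\in\varphi_j^{-1}(C)$. So $b_j$ lies in the null set $\varphi_j^{-1}(C)-E$, and Fubini's theorem concludes the proof.
\end{proof}

The hypothesis on the widths cannot be dropped. The function $\cosh(e^{x_1}-1)$ on $\R^2$ is an MLP with widths $(2,1,1,2,1)$, and the scalar $Z_1=\sinh(e^{x_1}-1)$ changes sign. The sign change persists for all nearby parameters, so these all give class $(\mathcal C3)$ by Lemma~\ref{lem:degenerate}.

\section{Neural ODEs}\label{sec:node}

For neural ODEs, it remains to check Definition~\ref{def:network} and to treat the degenerate case.

\begin{lemma}[Time-$T$ Map]\label{lem:flow}
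A neural ODE is a layered network with widths $(n,m,1)$.
\end{lemma}

\begin{proof}
In the notation of Lemma~\ref{lem:ode}, the map $\varphi_1=S_{0,T}$ is of class $C^k$ on the open set $U_1=U_{0,T}$. By uniqueness of solutions, it takes values in $U_{T,0}$ and satisfies $S_{T,0}\circ\varphi_1=\mathrm{id}$. By the chain rule, the square matrix $D\varphi_1$ is invertible.
\end{proof}

Hence the proofs in Sections~\ref{sec:existence} and~\ref{sec:regularity} establish parts (a) and (b) for neural ODEs. They do not require the vector field to be complete.

\begin{proof}[Proof of Theorem~\ref{th:main}\textup{(d)}]
We have $D\Phi(x)=\widetilde W\,D\varphi_1(Wx+\beta)\,W$, where $\widetilde W=0$ or $\rank W<n$. In both cases, there is a vector $\xi\ne0$ with $D\Phi(x)\xi=0$ for all $x\in\X$. Differentiating gives $H_\Phi(x)\xi=0$ for all $x\in\X$.
\end{proof}

This completes the proof of Theorem~\ref{th:main}.

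\section{Conclusion and Outlook}

We derived the generic Morse property of MLPs and neural ODEs from the single identity \eqref{eq:key}. The rest of the network enters only through the functions $F$ and $G$, and the hypotheses on them involve only first derivatives. The other parts of the classification follow from the chain rule. The normal form and the approximation results of \cite{KK} are separate statements, which we neither used nor reproved.

Lemma~\ref{lem:node} does not refer to layers, so it is also available for architectures with skip connections. It does need $n$ weights and one bias that occur nowhere else in the network. It would be interesting to find a substitute for architectures with shared weights, such as convolutional networks.

\appendix

\section{Results from Analysis and ODE Theory}\label{app}

The first lemma is the elementary case of Sard's theorem \cite{Sard} in which source and target have the same dimension. We give the standard proof (cf.\ \cite[Chapter 3]{Spi}).

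\begin{lemma}\label{lem:sard}
Let $U\subset\R^p$ be open and $\Gamma\in C^1(U,\R^p)$. Then the set $\{\Gamma(y):\det D\Gamma(y)=0\}$ of critical values is a null set.
\end{lemma}

\begin{proof}
Since $U$ is a countable union of compact cubes, it suffices to consider one such cube, of side $\ell$. Let $K\ge1$ bound $\|D\Gamma\|$ on it. Given $\eps>0$, divide it into $r^p$ equal subcubes of diameter $\delta=\ell\sqrt p/r$, with $r$ so large that $D\Gamma$ varies by at most $\eps$ on each. If a subcube contains a point $y_0$ with $\det D\Gamma(y_0)=0$, then all its points $y$ satisfy
\[
|\Gamma(y)-\Gamma(y_0)|\le K\delta,\qquad |\Gamma(y)-\Gamma(y_0)-D\Gamma(y_0)(y-y_0)|\le\eps\delta .
\]
The range of $D\Gamma(y_0)$ lies in a hyperplane. So the image of the subcube lies in a box with $p-1$ sides of length $2K\delta$ and one side of length $2\eps\delta$. These boxes cover the critical values, and their total volume is at most $(2\ell\sqrt p)^pK^{p-1}\eps$. Now let $\eps\to0$.
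\end{proof}

The second lemma is the basic theorem on dependence on initial values. It is used only in Lemma~\ref{lem:flow}.

\begin{lemma}[{\cite[Chapter V]{Har}}]\label{lem:ode}
Let $\Omega\subset\R\times\R^m$ be open and $f\in C^{0,k}(\Omega,\R^m)$ with $k\ge1$. For each $(t_0,a)\in\Omega$, the problem $h'=f(t,h)$, $h(t_0)=a$, has a unique maximal solution. For $t_0,t_1\in\R$, the set $U_{t_0,t_1}$ of all $a$ for which this solution exists at time $t_1$ is open, and the map $S_{t_0,t_1}:a\mapsto h(t_1)$ is of class $C^k$ on it.
\end{lemma}

\end{document}
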